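\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\post}{\Pi_{n,\alpha}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fractional posteriors in convex regression:\\ exact risk, freezing and honeycombs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the fractional posterior in convex regression on $[0,1]^d$ when the prior is the maximum of a random number of independent Gaussian hyperplanes, and ask what a posterior draw looks like. First, for every Lipschitz convex truth $\mu_0$ and every power $\alpha>0$, we find the asymptotic risk and the asymptotic number and location of the facets. The risk, divided by $\{\log n/(\alpha n)\}^{4/(d+4)}$, converges to a multiple of $\int(\det\nabla^2\mu_0)^{2/(d+4)}$. In the plane the facets form a honeycomb: they become regular hexagons in the metric of the Hessian. Second, when this integral is positive the posterior {\em freezes}. Its spread is negligible compared with its error, so credible balls have vanishing coverage for every power and every constant inflation. Finally, conditioning the hyperplanes to be nearly active removes the logarithm and gives the exact minimax rate.
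\end{abstract}

\section{Introduction}

A fractional posterior is formed by raising the likelihood to a power $\alpha$ before applying Bayes' rule. Bhattacharya, Pati and Yang \cite{BPY} proved that for $\alpha<1$ its risk is controlled by the prior mass near the truth alone. Their leading illustration is convex regression with the prior of Hannah and Dunson \cite{HD}, a maximum of independent random hyperplanes. They bound the squared risk by a multiple of $(\log n/n)^{4/(d+4)}/\{\alpha(1-\alpha)\}$, a logarithmic factor above the minimax rate. Han \cite{Han} later obtained oracle rates, again with logarithmic factors, for the ordinary posterior under priors of this type. To our knowledge, all existing rates for this prior are upper bounds.

A draw from this posterior is a polyhedral surface, and we ask which surface it is. How many facets does it have, where are they, and what is their shape? One might expect a disordered tessellation that changes from draw to draw, especially after tempering. The opposite happens. A useful hyperplane must be nearly tangent to the truth, which has polynomially small prior probability. Each facet therefore costs a multiple of $\log n$ in log prior mass. The noise and the variety of possible shapes contribute only $o(\log n)$ per facet. As a result, the posterior asymptotically solves a deterministic problem of best approximation.

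Our first contribution makes this precise. We obtain the limits of the normalized risk and of the density of facets in every dimension, with no smoothness assumption beyond the Lipschitz condition of \cite{BPY}. The constants are explicit for $d\le2$. In particular, we identify the truths at which the rate in \cite{BPY}, logarithm included, is attained. For $d=2$ we prove that the facets are asymptotically regular hexagons.

Our second contribution concerns uncertainty quantification. We give a general criterion, comparing local entropy with prior mass, under which the posterior variance is negligible at the scale of the contraction rate. For the hyperplane prior it shows that averaging the draws gains nothing to first order, and that no fixed amount of tempering makes credible balls cover. Lastly, we show that the logarithm is caused by the independence of the hyperplanes, and remove it by conditioning the prior.

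Notation and geometric preliminaries are in \S\ref{sec:prelim}. We state the results in \S\ref{sec:main}, evaluate them in \S\ref{sec:ex}, and prove them in \S\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $Q=[0,1]^d$. We write $|\cdot|$ for Euclidean norm and for volume, and $N(\varepsilon,A,\|\cdot\|)$ for a covering number. A {\em hyperplane} is a function $\ell(x)=a^\T x+b$, with {\em slope} $a$. A {\em max-affine} function $G$ is a maximum of finitely many hyperplanes, its {\em pieces}, whose number is $\#G$. A piece $\ell$ is {\em active} in a convex set $D$ if its {\em cell} $\{x\in D:\ell(x)=G(x)\}$ is nonempty. Constants $c,C>0$ do not depend on $n$ and may change from line to line. We often use the following fact about real numbers:
\begin{equation}\label{eq:below}
\psi\le f\quad\Longrightarrow\quad |G\vee\psi-f|\le|G-f|.
\end{equation}

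\subsection{Convex functions and their approximation}
We rely on four known results.

\noindent{\bf (F1)} (Alexandrov; see \cite{EG}.) A convex function has a second-order Taylor expansion at almost every point. Its Hessian $H$ is positive semidefinite and locally integrable.

\noindent{\bf (F2)} (Bronshtein \cite{Bron}.) On a cube of side at most one, the convex functions with supremum norm and Lipschitz constant at most $L$ satisfy $\log N(\varepsilon,\cdot,\|\cdot\|_\infty)\le C(L/\varepsilon)^{d/2}$.

\noindent{\bf (F3)} (\cite[Theorem 4.1]{KGGS}.) Let $\bbP_n$ be the uniform law on a regular grid of $n$ points in $Q$, and let $S\subset Q$ be a box. In the seminorm $(\int_Sf^2d\bbP_n)^{1/2}$, the convex functions of seminorm at most $t$ satisfy $\log N(\varepsilon)\le(C\log n)^d(t/\varepsilon)^{d/2}$.

\noindent{\bf (F4)} (Fejes T\'oth's moment lemma \cite{FT}.) Let $P$ be a convex $m$-gon, $a\in\bbR^2$, and $P^*$ a regular $m$-gon of the same area centered at $a$. Then $\int_P\varphi(|v-a|)\,dv\ge\int_{P^*}\varphi(|v-a|)\,dv$ for nondecreasing $\varphi$.

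\medskip
Our constants come from approximating $q(v)=|v|^2/2$ at a price of one per piece. For a bounded Borel set $D\subset\bbR^d$, let
\[
\Gamma(D)=\inf\Big\{\int_D(G-q)^2+\#G:\ G\text{ max-affine},\ G\le q\text{ outside }D\Big\}.
\]

\begin{lemma}[The approximation constant]\label{lem:gamma}
There is $\gamma_d\in(0,\infty)$ such that $\Gamma(TD)/|TD|\to\gamma_d$ as $T\to\infty$ for every parallelepiped $D$. The numbers $\rho_d=4\gamma_d/(d+4)$ satisfy
\[
\rho_1=180^{-1/5},\qquad \rho_2=(43/9720)^{1/3}.
\]
\end{lemma}

\noindent A planar set is {\em $\eta$-hexagonal} if it is within Hausdorff distance $\eta$ of some regular hexagon of area $(9720/43)^{1/3}=1/\rho_2$.

\section{Exact asymptotics for fractional posteriors}\label{sec:main}

\subsection{Background}
We observe $y_i=\mu_0(x_i)+\sigma\xi_i$, $i=1,\dots,n$, where the $\xi_i$ are independent standard normal and $\sigma$ is known. Let $\bbP_n$ be the empirical law of the design and $\|\cdot\|_n$ the $L_2(\bbP_n)$ norm. Let $r_n(\mu)$ be the negative log-likelihood ratio of $\mu$ to $\mu_0$. For a prior $\Pi$ and a fixed $\alpha>0$, the fractional posterior and its mean are
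\[
\post(d\mu)\propto e^{-\alpha r_n(\mu)}\,\Pi(d\mu),\qquad \widehat\mu=\int\mu\,d\post .
\]
We allow $\alpha\ge1$. A quantity converges {\em in posterior probability} if the $\post$-mass outside each neighborhood of the limit tends to zero in probability.

Unless stated otherwise, $n^{1/d}$ is an integer, the design is the grid $\{n^{-1/d},2n^{-1/d},\dots,1\}^d$, and $\mu_0$ is a fixed convex $L$-Lipschitz function on $Q$. Such a function has a subgradient of norm at most $L$ at every point. With $H$ its Hessian, put
\[
J=(\det H)^{2/(d+4)},\qquad \Omega=\int_QJ(x)\,dx .
\]
Here $\Omega<\infty$, because $\int\det H$ is at most the volume of the image of the gradient.

The prior is that of \cite{HD,BPY}. Let $\Lambda$ be the law of a hyperplane with $(a,b)\sim \mathrm N(0,\tau^2I_{d+1})$, and set
\begin{equation}\label{eq:prior}
\mu=\max_{j\le k}\ell_j,\qquad \ell_1,\dots,\ell_k\mid k\ \sim\ \Lambda^{\otimes k},\qquad \Pi(k)=\pi_k=e^{-(\kappa+o(1))k\log k},
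\end{equation}
where $\kappa\in[0,\infty)$. Poisson priors have $\kappa=1$; geometric and polynomially tailed priors have $\kappa=0$. We regard $\mu$ as carrying its list of pieces, and its cells are taken in $Q$. The {\em gap} of a hyperplane is $g(\ell)=\max_Q(\ell-\mu_0)$. Its {\em contact point} $z(\ell)$ is the lexicographically first maximizer.

The relevant length scale $h=h_n$ and log-probability scale $s_n$ are
\begin{equation}\label{eq:h}
h=\Big\{\frac{2(2+\kappa d)}{d+4}\cdot\frac{\sigma^2\log n}{\alpha n}\Big\}^{1/(d+4)},\qquad
s_n=\frac{\alpha nh^4}{2\sigma^2}\sim(2+\kappa d)\,h^{-d}\log(1/h).
\end{equation}

\subsection{A general freezing criterion}
The first result does not depend on the design or on the form of the prior.

\begin{theorem}[Freezing]\label{thm:freeze}
Let the design be arbitrary, and let $\Pi$ be any prior on a convex set of functions $\mathcal F$ containing $\mu_0$. Suppose that $n\varepsilon_n^2\to\infty$ and, for every $\eta>0$,
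\begin{equation}\label{eq:ent}
\log N\big(\eta\varepsilon_n,\{\mu\in\mathcal F:\|\mu-\mu_0\|_n\le\varepsilon_n\},\|\cdot\|_n\big)=o(n\varepsilon_n^2).
\end{equation}
(i) For $\epsilon\in(0,1)$ and nonrandom measurable $\Psi_n\ge0$, with probability tending to one,
\[
\int\Psi_n\,e^{-\alpha r_n}\,d\Pi\le e^{\epsilon n\varepsilon_n^2}\int\Psi_n\exp\Big\{-(1-\epsilon)\frac{\alpha n}{2\sigma^2}\|\mu-\mu_0\|_n^2\Big\}\,d\Pi .
\]
(ii) If also $\Pi(\|\mu-\mu_0\|_n\le C\varepsilon_n)\ge e^{-Cn\varepsilon_n^2}$, then $\int\|\mu-\widehat\mu\|_n^2\,d\post=o_P(\varepsilon_n^2)$.
\end{theorem}

Standard contraction theorems \cite{GGV} require the entropy to be $O(n\varepsilon_n^2)$. When it is $o(n\varepsilon_n^2)$, part (i) lets us discard the noise from the likelihood at the exponential scale.

\subsection{Risk and geometry of a posterior draw}

\begin{theorem}[Exact risk and facet density]\label{thm:risk}
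Under the prior \eqref{eq:prior}, for every $d\ge1$, $\alpha>0$ and Lipschitz convex $\mu_0$,
\begin{equation}\label{eq:risk}
\int\Big|\,h^{-4}\|\mu-\mu_0\|_n^2-\frac d4\,\rho_d\,\Omega\,\Big|\,d\post\longrightarrow0\quad\text{in probability}.
\end{equation}
Moreover, for every continuous $\varphi:Q\to\bbR$,
\begin{equation}\label{eq:count}
h^d\sum_{j:\ \ell_j\text{ active}}\varphi\big(z(\ell_j)\big)\longrightarrow\rho_d\int_Q\varphi J\quad\text{in posterior probability}.
\end{equation}
In particular, a draw has $(\rho_d\Omega+o(1))h^{-d}$ active pieces.
\end{theorem}

\begin{corollary}[Posterior mean and credible balls]\label{cor:cover}
In the same setting, $h^{-4}\|\widehat\mu-\mu_0\|_n^2\to\frac d4\rho_d\Omega$ in probability. Fix $p\in(0,1)$, and let $\widehat r$ be the radius of the smallest $\|\cdot\|_n$-ball about $\widehat\mu$ with $\post$-mass at least $p$. If $\Omega>0$, then
\[
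\bbP\big(\|\mu_0-\widehat\mu\|_n\le M\widehat r\,\big)\to0\qquad\text{for every }M<\infty .
\]
\end{corollary}

\noindent{\bf Implications for the risk bound of \cite{BPY}.} The rate $(\log n/n)^{4/(d+4)}$ of \cite[Theorem 4.1]{BPY} is attained if and only if the Hessian is nonsingular on a set of positive volume. In that case, tempering multiplies the asymptotic risk by exactly $\alpha^{-4/(d+4)}$, with no singularity at $\alpha=1$. The scale $\tau$ has no first-order effect, but the prior on $k$ does: a Poisson prior has $(1+d/2)^{4/(d+4)}$ times the risk of a geometric one.

In the plane we can also determine the shape of the cells. For almost every $x\in Q$, let $P_\mu(x)$ be the cell of $\mu$ containing $x$.

\begin{theorem}[Honeycomb]\label{thm:hex}
Let $d=2$ in Theorem \ref{thm:risk}. For every $\eta>0$, the area of
\[
Z_\eta(\mu)=\big\{x\in Q:\ J(x)>0,\ \ h^{-1}J(x)^{-1/4}H(x)^{1/2}P_\mu(x)\text{ is not $\eta$-hexagonal}\big\}
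\]
tends to zero in posterior probability.
\end{theorem}

This is a statement about local shape, and does not assert a common orientation of distant cells. All these limits are for a fixed truth. The neglected terms are smaller only by logarithmic factors, so we make no claim of accuracy at moderate $n$. We do not know the value of $\rho_d$ for $d\ge3$.

\paragraph{Comparisons with previous work:}
Lower bounds for posterior rates based on prior mass go back to Castillo \cite{Cas}. Rousseau and Szab\'o \cite{RS} observed that a $\log n$ penalty per parameter makes bias dominate posterior spread, and proved vanishing coverage for series priors at particular truths. Corollary \ref{cor:cover} has the same cause. The additional difficulty is that the cells can move, so the posterior might spread over many equally good tessellations. Theorem \ref{thm:freeze} rules this out, using Stein's identity in the manner of \cite{LB}.

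Curvature integrals and hexagons are classical in the best approximation of smooth convex bodies. See Gruber \cite{Gru}, Ludwig \cite{Lud}, and especially B\"or\"oczky and Ludwig \cite{BL}, who treat two-sided $L_1$ error through power diagrams. Ba\^eta \cite{Bae} treats weighted $L_p$ approximation of convex functions from below. We need two-sided $L_2$ error for an arbitrary Lipschitz convex function, in a form that counts only nearly tangent pieces, and we prove this below. The proofs use the blow-up method of Fonseca and M\"uller \cite{FM}, and Fejes T\'oth's method of combining an inequality for one polygon with Euler's relation.

\subsection{Removing the logarithm}
Let $\mathcal T_k$ be the event that each of $k$ hyperplanes nearly touches their maximum $\mu$:
\[
\mathcal T_k=\Big\{\max_Q(\ell_j-\mu)\ge-k^{-2/d}\ \text{ for all }j\le k\Big\}.
\]
Define $\Pi^\sharp$ by drawing $k$ from a law with $\pi_k\ge e^{-Ck}$, and then drawing the hyperplanes from $\Lambda^{\otimes k}(\,\cdot\mid\mathcal T_k)$. This prior depends on neither $n$, the design, nor $L$.

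\begin{theorem}[Exact minimax rate]\label{thm:nolog}
For each $L$ there is $C$ such that, for all convex $\mu_0$ with supremum norm and Lipschitz constant at most $L$,
\[
\Pi^\sharp(\|\mu-\mu_0\|_\infty\le\varepsilon)\ge\exp(-C\varepsilon^{-d/2}),\qquad0<\varepsilon\le1 .
\]
Consequently, for all such $\mu_0$, all designs in $Q$ and all $\alpha\in(0,1)$,
\[
\bbE\int\|\mu-\mu_0\|_n^2\,d\Pi^\sharp_{n,\alpha}\le\frac{C}{\alpha(1-\alpha)}\,n^{-4/(d+4)} .
\]
\end{theorem}

On the grid, $n^{-4/(d+4)}$ is the minimax rate for this class \cite{KGGS}. The proof shows that $\Lambda^{\otimes k}(\mathcal T_k)\le(Ck^{-2/d})^k$, which cancels the cost of near tangency. This estimate is an analog of B\'ar\'any's bound for random points in convex position \cite{Bar}. The covering in the proof adapts the use of Macbeath regions and polar volumes in polytope approximation \cite{AAFM}.

\section{Examples}\label{sec:ex}

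\paragraph{Univariate convex regression:} For $d=1$, the contact points have limiting intensity proportional to $(\mu_0'')^{2/5}$, and
\[
\|\widehat\mu-\mu_0\|_n^2=\Big\{\frac{1}{4\cdot180^{1/5}}\int_0^1(\mu_0'')^{2/5}+o_P(1)\Big\}\Big\{\frac{2(2+\kappa)\sigma^2\log n}{5\alpha n}\Big\}^{4/5}.
\]

\paragraph{A paraboloid:} Let $d=2$ and $\mu_0(x)=|x|^2/2$, and use a Poisson prior on $k-1$ as in \cite{HD}. The cells are asymptotically regular hexagons of equal size. Their number and the squared error are, to first order,
\[
\Big(\frac{43}{12960}\cdot\frac{\alpha n}{\sigma^2\log n}\Big)^{1/3}\qquad\text{and}\qquad\Big(\frac{43}{43740}\Big)^{1/3}\Big(\frac{\sigma^2\log n}{\alpha n}\Big)^{2/3}.
\]

\paragraph{Degenerate curvature:} We have $\Omega=0$ for functions of fewer than $d$ linear forms, for $|x-x_0|$ when $d\ge2$, and for the integral of the Cantor function. At these truths the risk is $o_P\{(\log n/n)^{4/(d+4)}\}$.

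\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:gamma}}
The function $\Gamma$ is translation invariant. It is bounded on subsets of a unit cube, by using one tangent plane. By \eqref{eq:below}, it is subadditive over sets with null overlaps. Let $\gamma_d$ be the infimum of $\Gamma(D')/|D'|$ over parallelepipeds $D'$. Fill $TD$ with translates of $D'$ and cover the remainder by $O(T^{d-1})$ unit cubes. This gives $\Gamma(TD)/|TD|\to\gamma_d$.

By John's ellipsoid theorem and equivalence of norms on quadratic polynomials, every convex body $P$ and hyperplane $\ell$ satisfy
\begin{equation}\label{eq:john}
\int_P(\ell-q)^2\ge c|P|\sup_P(\ell-q)^2\ge c'|P|\,(\operatorname{diam}P)^4 .
\end{equation}
Hence $\int_P(\ell-q)^2+1\ge c|P|$, and summing over cells gives $\gamma_d>0$.

To evaluate $\gamma_d$, and for later use, we remove the boundary constraint. For max-affine $F$ put
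\[
W(F;D)=\int_D(F-q)^2+\#\{\text{pieces of $F$ active in $D$ whose slope lies in $D$}\}.
\]
Note that $\ell(v)-q(v)=\max(\ell-q)-|v-a|^2/2$ when $\ell$ has slope $a$.

\begin{lemma}\label{lem:trim}
Fix a parallelepiped $D$ and put $s=T^{(d+2)/(d+4)}$. Let $D_i$ be the set of points of $TD$ at distance at least $is$ from its boundary. Suppose $T$ is large and $W(F;TD)\le(\gamma_d+1)|TD|$. Then there is a max-affine $G$ with $G\le q$ outside $TD$ and, uniformly in $F$,
\[
\int_{TD}(G-q)^2+\#G\le W(F;TD)+o(T^d).
\]
Moreover, $G=F\vee\phi$ on $D_2$ for some $\phi\le q-\frac12\log T$. In particular, $\inf_FW(F;TD)\ge\gamma_d|TD|-o(T^d)$.
\end{lemma}

\begin{proof}
Let $A=\log T$. We claim that if a piece $\ell$ with slope $a$ satisfies $\ell(v)\ge q(v)-A$, and one of $v,a$ lies in $D_1$, then $|v-a|<s$.

Suppose instead that $r=|v-a|\ge s$. Take the point of the segment $[v,a]$ at distance $s/2$ from an endpoint in $D_1$. The ball of radius $s/4$ about it lies in $TD$, and on this ball
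\[
F-q\ge\ell-q\ge\tfrac12r^2-A-\tfrac12(r-s/4)^2\ge s^2/8 .
\]
Then $W\ge cs^{d+4}=cT^{d+2}$, a contradiction.

Take $O(T^dA^{-d/2})$ tangent planes of $q$ and lower them by $A/2$, so that their maximum $\phi$ satisfies $\phi\ge q-A$ on $TD$. Let $G$ be the maximum of $\phi$ and of the pieces of $F$ that are active in $TD$ and have slope in $D_1$. By the claim, $G\le q$ outside $TD$.

Let $v\in D_2$. Either $F(v)<q(v)-A\le\phi(v)$, or the claim shows that the piece active at $v$ was retained. Thus $G=F\vee\phi$ on $D_2$, where \eqref{eq:below} applies. On $TD\setminus D_2$ we have $q-A\le G\le F\vee q$, so $(G-q)^2\le(F-q)^2+A^2$. The total extra cost is $O(T^dA^{-d/2}+A^2sT^{d-1})=o(T^d)$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\rho=(43/9720)^{1/3}$ and $t_m=1+(m-6)/50$. For every convex $m$-gon $P$ and hyperplane $\ell$,
\[
\Delta(P,\ell):=\int_P(\ell-q)^2+t_m-\tfrac32\rho|P|\ \ge\ 0 .
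\]
For each $\eta>0$ there is $c_\eta\in(0,1)$ such that, if $\Delta(P,\ell)<c_\eta|P|$, then $P$ is $\eta$-hexagonal and $|\ell-q|\le C$ on $P$.
\end{lemma}

\begin{proof}
Let $a$ be the slope of $\ell$ and let $V$ be uniform on $P$. Then
\[
R:=48\pi^2|P|^{-3}\int_P(\ell-q)^2\ \ge\ 12\pi^2|P|^{-2}\operatorname{Var}(|V-a|^2).
\]
The right side is scale invariant, so in bounding it we take $|P|=\pi$. If $a$ is not interior to $P$, then $|V-a|^2$ has density at most $1/2$. Its variance is then at least $1/3$, and $R\ge4$.

Otherwise, let $S$ be the squared distance from $a$ to $\partial P$ in a uniformly random direction, and put $M_p=\bbE S^p$. Polar coordinates give $M_1=1$ and $\bbE|V-a|^{2p}=M_{p+1}/(p+1)$. Since $M_2^2\le M_1M_3$,
\begin{equation}\label{eq:R}
R\ge4M_3-3M_2^2\ge M_3\ge M_2^2\ge1 .
\end{equation}
Use stars for the regular $m$-gon of area $\pi$ centered at $a$. With $t=\tan(\pi/m)$ and $u_m=\min S^*=\pi/(mt)$, integration gives
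\[
M_2^*=u_m\big(1+\tfrac13t^2\big),\quad M_3^*=u_m^2\big(1+\tfrac23t^2+\tfrac15t^4\big),\quad
R_m:=4M_3^*-3M_2^{*2}=u_m^2\big(1+\tfrac23t^2+\tfrac7{15}t^4\big).
\]
In particular $R_5=1.108\ldots$, $R_6=43\pi^2/405=1.047\ldots$ and $R_7=1.024\ldots$.

The area of $P$ outside the disc of radius $\sqrt u$ about $a$ is $\pi\bbE(S-u)_+$. By (F4), $\bbE(S-u)_+\ge\bbE(S^*-u)_+$ for all $u\ge0$. The means agree, so $\bbE\chi(S)\ge\bbE\chi(S^*)$ for every convex $\chi$. In particular $R\ge M_3^*$, which equals $8\pi^2/45$ for $m=3$ and $7\pi^2/60$ for $m=4$.

Now let $m\in\{5,6,7\}$, so that $u_m>0.864$. If $\frac34M_2>u_m$, then $R\ge M_2^2>1.32>R_m$. Otherwise, use the convex function $\chi(u)=4u(u-\frac34M_2)_+^2$ on $[0,\infty)$. Since $S^*\ge\frac34M_2$,
\begin{align*}
4M_3-3M_2^2&=\bbE\big[4S(S-\tfrac34M_2)^2\big]+\tfrac34M_2^2\\
&\ge\bbE\big[4S^*(S^*-\tfrac34M_2)^2\big]+\tfrac34M_2^2=R_m+3(M_2-M_2^*)^2 .
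\end{align*}
Thus $R\ge R_m$, and equality forces $M_2=M_2^*$. Since $M_2=2\int_0^\infty\bbE(S-u)_+\,du$, it then forces $\bbE(S-u)_+=\bbE(S^*-u)_+$ for all $u$. So $P$ lies in the circumdisc of $P^*$ and has the same area. The only $m$-gons of largest area in a disc are regular, so $P$ is regular.

These bounds give $Rt_m^2\ge1.06>R_6$ for every $m\ne6$; for $m\ge8$, \eqref{eq:R} suffices. Return to arbitrary $|P|$. By the arithmetic--geometric mean inequality,
\[
\frac{\Delta}{|P|}=\frac{R}{2R_6}\rho^3|P|^2+\frac{t_m}{|P|}-\frac32\rho\ \ge\ \frac32\rho\Big\{\Big(\frac{Rt_m^2}{R_6}\Big)^{1/3}-1\Big\}\ \ge\ 0 .
\]
If $\Delta<|P|$, then \eqref{eq:john} bounds both $\sup_P|\ell-q|$ and $\operatorname{diam}P$. If $\Delta/|P|\to0$ along a sequence, then eventually $m=6$ and $a\in P$, while $R\to R_6$ and $|P|\to1/\rho$. Translate so that $a=0$. A subsequence converges to a polygon with at most six sides, area $1/\rho$ and $R=R_6$. This limit is a regular hexagon, which proves the existence of $c_\eta$.
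\end{proof}

We now finish the proof of Lemma \ref{lem:gamma}. Suppose a parallelogram is partitioned into convex polygons with $m_j$ sides. The polygon angles at any point other than a corner average at most $2\pi/3$, and so do those at the four corners taken together. Hence $\sum(m_j-2)\pi\le\frac{2\pi}3\sum m_j$, that is, $\sum(m_j-6)\le0$. Summing over the cells $P_j$ of positive area in $TD$ of a max-affine $G$ gives
\begin{equation}\label{eq:euler}
\int_{TD}(G-q)^2+\#G\ \ge\ \tfrac32\rho|TD|+\sum_j\Delta(P_j,\ell_j).
\end{equation}
So $\gamma_2\ge\frac32\rho$. For $d=1$, the least value of $\int(\ell-q)^2$ over an interval of length $t$ is $t^5/720$. So $\gamma_1\ge\min_t(t^4/720+1/t)=\frac54\,180^{-1/5}$.

For the reverse inequalities, tile space by regular hexagons of area $1/\rho$, or by intervals of length $180^{1/5}$. Take the tangent planes of $q$ at the centers of the tiles meeting $TD$. Raise them by the common constant that makes each the best fit on its tile. Their maximum $F$ has these tiles as cells in $TD$, so $W(F;TD)/|TD|$ tends to the lower bound just found. Lemma \ref{lem:trim} concludes the proof. \qed

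\subsection{Proof of Theorem \ref{thm:freeze}}
Let $\theta=\sigma^{-1}(\mu(x_i)-\mu_0(x_i))_{i\le n}$ and $t=\sqrt n\,\varepsilon_n/\sigma$, so that $-r_n=\xi^\T\theta-|\theta|^2/2$. Take an $\eta t$-net, of size $e^{o(t^2)}$, of the vectors $\theta$ arising from $\mathcal F$ with $|\theta|\le t$. We may take its points $\theta'$ in the ball of radius $t$. Then $Z=\max_{\theta'}|\xi^\T\theta'|$ has $\bbE Z=o(t^2)$.

For any $\theta$ put $u=\max(1,|\theta|/t)$. By convexity, $\theta/u$ belongs to the set just covered. Let $\bar\theta$ be $u$ times its nearest net point. Then
\begin{equation}\label{eq:net}
\xi^\T\bar\theta\le uZ,\qquad \bbE e^{\beta\xi^\T(\theta-\bar\theta)}\le e^{\beta^2\eta^2u^2t^2/2},\qquad ut^2\le u^2t^2\le t^2+|\theta|^2 .
\end{equation}
With probability tending to one, $Z\le\eta t^2$. On this event, the left side of (i) is at most
\[
\int\Psi_n\exp\big\{\alpha\eta(t^2+|\theta|^2)+\alpha\xi^\T(\theta-\bar\theta)-\alpha|\theta|^2/2\big\}\,d\Pi .
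\]
By Markov's inequality, this exceeds $e^{\eta t^2}$ times its mean with vanishing probability. Bounding the mean by \eqref{eq:net} and taking $\eta$ small proves (i).

For a nonrandom set $\mathcal G$ of positive prior mass on which $|\theta|=O(t)$, Jensen's inequality gives
\begin{equation}\label{eq:den}
\log\int e^{-\alpha r_n}d\Pi\ \ge\ \log\Pi(\mathcal G)-\frac\alpha2\sup_{\mathcal G}|\theta|^2-O_P(t).
\end{equation}
In the setting of (ii), the right side can be made at least $-Ct^2$ with probability tending to one. Apply (i) with $\epsilon=1/2$ and $\Psi_n=|\theta|^21\{|\theta|>Mt\}$. For a large constant $M$, this gives $\int\Psi_n\,d\post=o_P(1)$.

Let $v$ be the trace of the covariance of $\theta$ under $\post$ conditioned on $|\theta|\le Mt$. Centering at the conditional mean shows that the unconditioned trace is at most $v+4\int\Psi_n\,d\post$. It remains to prove $\bbE v=o(t^2)$.

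Let $\nu$ be the probability measure proportional to $e^{-\alpha|\theta|^2/2}1\{|\theta|\le Mt\}\,d\Pi$, and put
\[
\Phi(\beta)=\bbE\log\int e^{\beta\xi^\T\theta}\,d\nu .
\]
This function is convex, and it is nonnegative by Jensen's inequality. By \eqref{eq:net}, $\Phi(2\alpha)\le2\alpha M\,\bbE Z+2\alpha^2\eta^2M^2t^2$. Since $\eta$ is arbitrary, $\Phi(2\alpha)=o(t^2)$. Gaussian integration by parts gives $\Phi'(\alpha)=\alpha\,\bbE v$. Therefore
\[
\alpha^2\,\bbE v=\alpha\Phi'(\alpha)\le\Phi(2\alpha)-\Phi(\alpha)=o(t^2).
\]
This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:risk}}
We prove a deterministic lower bound, a matching prior mass bound, and some crude estimates. We then combine them through Theorem \ref{thm:freeze}.

\paragraph{Rescaling.} Call an interior point $x$ {\em regular} if $\mu_0$ has a second-order expansion at $x$ and $x$ is a Lebesgue point of $H$. Almost every point is regular. Suppose $J(x)>0$ and let $w>0$. Put
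\[
\lambda=w^{2/(d+4)}J(x)^{1/2},\qquad B=\{H(x)/\lambda\}^{1/2},\qquad\text{so that}\quad w\det B=\lambda^2=w^{4/(d+4)}J(x).
\]
Use the coordinate $v=B(y-x)/h$, and rescale a function $f$ to
\[
\tilde f(v)=\frac{f(y)-\mu_0(x)-\nabla\mu_0(x)^\T(y-x)}{\lambda h^2}.
\]
Then $\tilde\mu_0\to q$ locally uniformly. Let $\nu_n$ be the image of $h^{-d}(\det B)\,\bbP_n$. It is a lattice approximation to Lebesgue measure, with mesh $O(n^{-1/d}/h)\to0$. For a set $E$ with image $\tilde E$,
\begin{equation}\label{eq:scale}
h^{-4}\int_E(f-\mu_0)^2\,d\bbP_n=wh^d\int_{\tilde E}(\tilde f-\tilde\mu_0)^2\,d\nu_n .
\end{equation}
The function $\tilde\ell-\tilde\mu_0$ is concave and locally uniformly close to $\tilde\ell-q$. This gives the following localization property on the whole rescaled domain.

\medskip\noindent{\bf (L)} Uniformly over hyperplanes $\tilde\ell$ with bounded coefficients, for large $n$, the function $\tilde\ell-\tilde\mu_0$ is negative outside a fixed ball, its maximum is $O(1)$ in absolute value, and every maximizer is within $o(1)$ of the slope of $\tilde\ell$.

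\medskip
Call $\ell$ {\em nearly tangent} if $|g(\ell)|\le h^2\log n$. For continuous $w:Q\to(0,\infty)$, define
\[
\mathcal E^w_n(\mu)=h^{-4}\|\mu-\mu_0\|_n^2+h^d\sum_{\ell_j\text{ active, nearly tangent}}w\big(z(\ell_j)\big).
\]

\begin{lemma}\label{lem:lower}
Every sequence of max-affine functions $\mu_n$ satisfies $\liminf_n\mathcal E_n^w(\mu_n)\ge\gamma_d\int_Qw^{4/(d+4)}J$.
\end{lemma}

\begin{proof}
Let $m_n$ be the measure $h^{-4}(\mu_n-\mu_0)^2d\bbP_n$, plus an atom of mass $h^dw(z(\ell_j))$ at each contact point in the sum above. For an integer $T$ put
\[
e_{n,T}(x)=(Th)^{-d}\,m_n\big(x+Th[-\tfrac12,\tfrac12]^d\big).
\]
By Fubini's theorem, $\int_Qe_{n,T}\le\mathcal E_n^w(\mu_n)$. By Fatou's lemma, in $n$ and then in $T$, it suffices to prove that
\begin{equation}\label{eq:point}
\liminf_T\,\liminf_n\,e_{n,T}(x)\ge\gamma_d\,w(x)^{4/(d+4)}J(x)
\end{equation}
at regular points with $J(x)>0$. Rescale with $w=w(x)$, and put $F_n=\tilde\mu_n$ and $D=B[-\frac12,\frac12]^d$. Consider any subsequence on which $e_{n,T}(x)$ is bounded.

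We use an elementary observation.

\medskip\noindent{\bf (B)} Let $f$ be convex on a cube $K$ of side $r$. Suppose every subcube of side $r/4$ contains a point where $|f|\le t$. Then $f\le t$ on the concentric cube $K'$ of side $r/2$, and $f\ge-3t$ on $K$.

\medskip\noindent Indeed, the convex hull of such points in the $2^d$ corner subcubes contains $K'$. For $y\in K$, the subcube $(y+K')/2$ contains a point $(y+y')/2$ where $f\ge-t$. Hence $f(y)\ge-2t-f(y')\ge-3t$.

By \eqref{eq:scale}, $\int_{TD}F_n^2\,d\nu_n$ is bounded. By (B), the $F_n$ are uniformly bounded, and hence uniformly Lipschitz, on compact subsets of the interior of $TD$. Riemann approximation therefore gives
\[
\int_{(T-1)D}(F_n-q)^2\le\int_{TD}(F_n-\tilde\mu_0)^2\,d\nu_n+o(1).
\]
Also, the pieces active in $(T-1)D$ have bounded coefficients. By (L), for large $n$, those with slope in $(T-1)D$ are nearly tangent and have rescaled contact points in $TD$. Consequently
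\begin{equation}\label{eq:local}
e_{n,T}(x)\ge w(x)\,T^{-d}\,W\big(F_n;(T-1)D\big)-o(1).
\end{equation}
Since $|D|=\det B$, Lemma \ref{lem:trim} gives \eqref{eq:point}.
\end{proof}

\begin{lemma}\label{lem:mass}
For each $\epsilon>0$ there are events $\mathcal G_n$ such that
\[
\limsup_n\Big\{\sup_{\mu\in\mathcal G_n}h^{-4}\|\mu-\mu_0\|_n^2-s_n^{-1}\log\Pi(\mathcal G_n)\Big\}\le\gamma_d\Omega+\epsilon .
\]
\end{lemma}

\begin{proof}
Fix a large $A$ and an integer $T$. Cover $Q$ by a grid of disjoint half-open cubes $K$ of side $Th$, and let $K_n(x)$ be the cube containing $x$. We will require the hyperplanes to fall into prescribed sets, called slots, of two kinds.
\begin{itemize}
\item A {\em narrow slot} is a set $\{\ell:\ell_0-h^3\le\ell\le\ell_0\text{ on }Q\}$, where $\ell_0$ is a supporting plane of $\mu_0$ with slope of norm at most $L$. Its $\Lambda$-mass is at least $h^{3d+4}$ for large $n$.
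\item A {\em wide slot} for $K$ is a Borel set of $\Lambda$-mass at least $h^{d+2}/\log n$, each member of which satisfies $\ell\le\mu_0$ on $Q\setminus K$ and $\operatorname{dist}(z(\ell),K)\le h\log n$.
\end{itemize}
A {\em patch} for $K$ is a list of $j_1\le\log n$ wide slots for $K$ and $j_2$ narrow slots. Its cost is
\[
T^{-d}\Big[j_1+(3d+4)j_2+h^{-d-4}\sup_G\int_K\big\{G\vee(\mu_0-2Ah^2)-\mu_0\big\}^2d\bbP_n\Big],
\]
where $G$ ranges over maxima of one hyperplane from each slot. The empty patch, with $G=-\infty$, costs at most $5A^2$ for large $n$. For each $K$, choose a patch whose cost $e_n(K)$ is at most $5A^2$ and within $1/n$ of the infimum.

{\em Step 1: local cost.} We claim that at every regular point,
\begin{equation}\label{eq:patch}
\limsup_T\,\limsup_n\,e_n(K_n(x))\le\gamma_dJ(x).
\end{equation}
Suppose $J(x)>0$, and rescale with $w=1$. The cube $K_n(x)$ becomes $v_n+TD$, where $D=B[0,1)^d$ and $v_n$ is bounded. Passing to subsequences, we may assume $v_n\to v$. Take a nearly optimal $G$ for $\Gamma(v+TD)$ and lower it by a small $\eta>0$. Around each of its pieces take a small fixed neighborhood in coefficient space.

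By (L) and local uniform convergence, for large $n$ all members of these neighborhoods lie below $\tilde\mu_0$ outside $v_n+TD$, and their rescaled contact points are bounded. In the original coefficients, the neighborhoods stay in a bounded set and have volume at least $ch^{d+2}$. They are therefore wide slots for large $n$. Use \eqref{eq:below} and \eqref{eq:scale}, and then let $\eta$ and the neighborhoods shrink. This gives $\limsup_ne_n(K_n(x))\le T^{-d}\Gamma(TD)$, which tends to $\gamma_d\det B=\gamma_dJ(x)$.

Suppose $J(x)=0$. Rescale with $B=I$ and $\lambda=1$, so that $\tilde\mu_0$ tends to a quadratic form of rank less than $d$. On $[-T,T]^d$, this form is within $\eta$ of the maximum of at most $C_\eta T^{d-1}$ of its tangent planes. Supporting planes of $\tilde\mu_0$ at the same points converge to these tangent planes. Their narrow slots form a patch of cost at most $C_\eta/T+\eta^2+o(1)$. This proves \eqref{eq:patch}.

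{\em Step 2: a background approximation.} We use Dudley's construction \cite{Dud}. For each $x\in Q$ choose a subgradient $p_x$ with $|p_x|\le L$. Then
\[
0\le\mu_0(x)-\mu_0(y)-p_y^\T(x-y)\le(p_x-p_y)^\T(x-y)\le\tfrac14|(x+p_x)-(y+p_y)|^2 .
\]
A $2\sqrt A\,h$-net of the bounded set $\{x+p_x\}$ thus gives supporting planes whose maximum is at least $\mu_0-Ah^2$. Allowing repetitions, we take exactly $\lceil CA^{-d/2}h^{-d}\rceil$ of them, with $C$ independent of $A$.

Combine their narrow slots with all the chosen patches. Let $k_1$ and $k_2$ be the total numbers of wide and narrow slots. Then $k_1+k_2\asymp h^{-d}$. Let $\mathcal G_n$ be the event that $k=k_1+k_2$, the first $k_1$ hyperplanes fill the wide slots in some order, and the others fill the narrow slots in a fixed order.

On a cube $K$, the hyperplanes not belonging to its patch have a maximum between $\mu_0-2Ah^2$ and $\mu_0$. By \eqref{eq:below},
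\begin{equation}\label{eq:total}
\sup_{\mathcal G_n}h^{-4}\|\mu-\mu_0\|_n^2+h^d\{k_1+(3d+4)k_2\}\le\int_Qe_n(K_n(x))\,dx+CA^{-d/2}+o(1).
\end{equation}

{\em Step 3: prior probability.} The expected number of ways to match $k_1$ independent hyperplanes with the wide slots is at least $k_1!\,(h^{d+2}/\log n)^{k_1}$. By the condition on contact points, a hyperplane lies in at most $(\log n)^{d+2}$ wide slots. So the number of matchings never exceeds $(\log n)^{(d+2)k_1}$, and
\[
\Pi(\mathcal G_n)\ge\pi_{k_1+k_2}\;k_1!\,\big\{h^{d+2}(\log n)^{-d-3}\big\}^{k_1}\,h^{(3d+4)k_2}.
\]
Since $u\log u\ge-1$, every integer $i\ge0$ satisfies
\begin{equation}\label{eq:ilogi}
i\log i\ge id\log(1/h)-h^{-d}.
\end{equation}
Together with $k_1!\ge(k_1/e)^{k_1}$, \eqref{eq:prior} and \eqref{eq:h}, this yields
\[
-\log\Pi(\mathcal G_n)\le\{(2+\kappa d)k_1+(3d+4+\kappa d)k_2\}\log(1/h)+o(s_n)\le s_nh^d\{k_1+(3d+4)k_2\}+o(s_n).
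\]
Insert this in \eqref{eq:total}. Choose $A$ large, and then choose $T$ large using \eqref{eq:patch}, the bound $e_n\le5A^2$ and the reverse Fatou lemma.
\end{proof}

\begin{lemma}\label{lem:crude}
Let $\delta=h^{1/(d+2)}$. There is $C_0\ge1$ such that, for large $n$ and all convex $\mu$ with $\|\mu-\mu_0\|_n\le h$:
\begin{itemize}
\item[(a)] $\mu\ge\mu_0-C_0\delta$ on $Q$, and $\mu\le\mu_0+C_0\delta$ on $[\delta,1-\delta]^d$;
\item[(b)] every hyperplane $\ell\le\mu$ with slope of norm at most $1/\delta$ has $g(\ell)\le C_0\delta$.
\end{itemize}
Moreover, \eqref{eq:ent} holds with $\varepsilon_n=h^2$ for the class of all convex functions on $Q$.
\end{lemma}

\begin{proof}
Every cube in $Q$ of side $\delta/4$ has $\bbP_n$-mass at least $c\delta^d$. It therefore contains a point where $|\mu-\mu_0|\le Ch\delta^{-d/2}\le\delta$. Apply (B) to $\mu-\mu_0(x)$ on a cube of side $\delta$ containing $x$, centered at $x$ when possible. This proves (a).

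If (b) failed, then $\mu-\mu_0\ge\delta/2$ on a subcube of $Q$ of side $c\delta^2$. This would give $\|\mu-\mu_0\|_n^2\ge c\delta^{2d+2}\gg h^2$.

By (a), the functions in \eqref{eq:ent} are uniformly bounded and Lipschitz on $[2\delta,1-2\delta]^d$. By (F2), their entropy there at radius $c\eta h^2$ is $O(h^{-d})$. The other design points lie in $2d$ boxes $S$, each satisfying $\int_S\mu^2d\bbP_n\le C\delta$. By (F3), each box contributes $O\{(\log n)^d\delta^{d/4}h^{-d}\}$. The total is $O(h^{-d})=o(nh^4)$.
\end{proof}

\paragraph{Completion of the proof.}
Let $N_1$ be the number of nearly tangent pieces, active or not. Let $N_2$ be the number of other pieces that have $|g(\ell)|\le C_0\delta$ or slope of norm greater than $1/\delta$. Given the slope, $g(\ell)$ is normal with variance $\tau^2$. So these two classes of hyperplanes have $\Lambda$-masses $p_1\le Ch^2\log n$ and $p_2\le C\delta$.

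If $\|\mu-\mu_0\|_n\le h$, then by Lemma \ref{lem:crude} every remaining piece has $g(\ell)<-C_0\delta$ and is inactive. Put $p=\Lambda(g<0)<1$. Using $\sum_k\binom kr p^{k-r}=(1-p)^{-r-1}$, we get
\begin{align*}
\Pi(\|\mu-\mu_0\|_n\le h,\,N_1=i,\,N_2=j)&\le\sum_{k\ge i+j}\pi_k\binom k{i+j}2^{i+j}p_1^ip_2^jp^{k-i-j}\\
&\le C\,(Ch^2\log n)^i(C\delta)^j\sup_{k\ge i}\pi_k .
\end{align*}
Let $c_0=1/\{(d+2)(2+\kappa d)\}$ and fix $\epsilon\in(0,1)$. By \eqref{eq:prior}, \eqref{eq:h} and \eqref{eq:ilogi}, the last bound is at most
\[
\exp\{-(1-\epsilon/2)s_nh^d(i+c_0j)+o(s_n)\},
\]
uniformly in $i,j$. Define
\[
U_n=h^d(N_1+c_0N_2)\,1\{\|\mu-\mu_0\|_n\le h\},\qquad \mathcal E_n^+=h^{-4}\|\mu-\mu_0\|_n^2+U_n .
\]
Summing over $i,j$ gives $\int e^{(1-\epsilon)s_nU_n}d\Pi\le e^{o(s_n)}$.

Apply Theorem \ref{thm:freeze}(i) to $\Psi_n=e^{(1-\epsilon)s_n\mathcal E_n^+}$, with a sufficiently small value of its $\epsilon$. Bound the denominator of the posterior by \eqref{eq:den} and Lemma \ref{lem:mass}. With probability tending to one,
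\[
\int e^{(1-\epsilon)s_n\mathcal E_n^+}\,d\post\le e^{s_n(\gamma_d\Omega+4\epsilon)} .
\]
Since $\epsilon$ is arbitrary and $s_n\to\infty$,
\begin{equation}\label{eq:min}
\int(\mathcal E_n^+-\gamma_d\Omega)_+\,d\post\to0\quad\text{in probability}.
\end{equation}
So for some $\epsilon_n\to0$, the posterior concentrates on the nonrandom sets $\mathcal M_n=\{\mathcal E_n^+\le\gamma_d\Omega+\epsilon_n\}$. It suffices to identify the limits along an arbitrary sequence $\mu_n\in\mathcal M_n$.

Such a sequence eventually has $\|\mu_n-\mu_0\|_n\le h$, and hence $\mathcal E_n^1\le\mathcal E_n^+$. By Lemma \ref{lem:lower}, both tend to $\gamma_d\Omega$. Thus $h^dN_2\to0$, and all but $o(h^{-d})$ active pieces are nearly tangent.

Let $\Sigma_n$ denote the left side of \eqref{eq:count}. For small $|t|$, Lemma \ref{lem:lower} with $w=1+t\varphi$ gives
\[
\liminf_n\,t\Sigma_n\ge\gamma_d\int_Q\big\{(1+t\varphi)^{4/(d+4)}-1\big\}J .
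\]
Divide by $t$, and let $t\to0$ from each side. This gives $\Sigma_n\to\rho_d\int\varphi J$, which proves \eqref{eq:count}. Taking $\varphi=1$ and subtracting from $\mathcal E_n^1$ gives
\[
h^{-4}\|\mu_n-\mu_0\|_n^2\to(\gamma_d-\rho_d)\Omega=\tfrac d4\rho_d\Omega .
\]
Finally, \eqref{eq:min} controls the integral over the complement of $\mathcal M_n$, and \eqref{eq:risk} follows. \qed

\subsection{Proof of Corollary \ref{cor:cover}}
Lemmas \ref{lem:mass} and \ref{lem:crude} verify the conditions of Theorem \ref{thm:freeze}(ii) with $\varepsilon_n=h^2$. Hence $V_n=\int\|\mu-\widehat\mu\|_n^2\,d\post=o_P(h^4)$. Both assertions follow from \eqref{eq:risk}, the identity
\[
\|\widehat\mu-\mu_0\|_n^2=\int\|\mu-\mu_0\|_n^2\,d\post-V_n,
\]
and Markov's inequality $\widehat r^{\,2}\le V_n/(1-p)$. \qed

\subsection{Proof of Theorem \ref{thm:hex}}
For a max-affine $F$ on $\bbR^2$, let $Y_\eta(F)$ be the union of its cells in $\bbR^2$ that are not $\eta$-hexagonal. We first show that, uniformly in $F$,
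\begin{equation}\label{eq:stable}
W(F;TD)\ge\gamma_2|TD|+c_\eta|Y_\eta(F)\cap TD|-o(T^2).
\end{equation}
Since $c_\eta<1$, we may assume $W\le(\gamma_2+1)|TD|$ and take $G$ from Lemma \ref{lem:trim}. Call a cell $P_j$ of $G$ in $TD$ good if $\Delta(P_j,\ell_j)<c_\eta|P_j|$. Good cells are $\eta$-hexagonal. They have bounded diameter, so those not contained in the interior of $D_2$ have total area $o(T^2)$.

Near any other good cell, $G\ge\ell_j>\phi$ when $T$ is large, and so $F=G$ there. By convexity, that cell is also a cell of $F$ in $\bbR^2$. Thus the cells that are not good have total area at least $|Y_\eta(F)\cap TD|-o(T^2)$. Now \eqref{eq:stable} follows from \eqref{eq:euler}.

Take $\mu_n\in\mathcal M_n$ and repeat the proof of Lemma \ref{lem:lower} with $w=1$. Let $u_{n,T}(x)\in[0,1]$ be the average of $(J\wedge1)1_{Z_{2\eta}(\mu_n)}$ over $x+Th[-\frac12,\frac12]^2$. At a regular point with $J(x)=0$, we have $u_{n,T}(x)\to0$.

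Let $x$ be regular with $J(x)>0$. Outside a vanishing fraction of this square, $J(y)$ is arbitrarily close to $J(x)$, and $J(y)^{-1/4}H(y)^{1/2}$ is arbitrarily close to $B$. For such $y$ and large $n$, if the cell of $F_n$ containing the image of $y$ is $\eta$-hexagonal, then $y\notin Z_{2\eta}(\mu_n)$. Since $\det B=J(x)$,
\[
u_{n,T}(x)\le T^{-2}|Y_\eta(F_n)\cap TD|+o(1).
\]
Combine this with \eqref{eq:local} and with \eqref{eq:stable} for $T-1$. At every regular point,
\[
\liminf_T\,\liminf_n\,(e_{n,T}-c_\eta u_{n,T})(x)\ge\gamma_2J(x).
\]
The integrands are at least $-1$, and $\int_Qu_{n,T}\ge\int_{Z_{2\eta}(\mu_n)}(J\wedge1)-O(Th)$. Fatou's lemma therefore gives
\[
\liminf_n\Big\{\mathcal E_n^1(\mu_n)-c_\eta\int_{Z_{2\eta}(\mu_n)}(J\wedge1)\Big\}\ge\gamma_2\Omega .
\]
Since $\mathcal E_n^1(\mu_n)\to\gamma_2\Omega$, the integral tends to zero. As $J>0$ on $Z_{2\eta}(\mu_n)$, the area of this set tends to zero too. \qed

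\subsection{Proof of Theorem \ref{thm:nolog}}
For a continuous function $f$ on $Q$, put $f^\star(a)=\max_{x\in Q}\{a^\T x-f(x)\}$. This function is convex and $\sqrt d$-Lipschitz on $\bbR^d$. Constants below are uniform in $\mu_0$.

{\em Step 1: the normalizing constant.} On $\mathcal T_k$ we have $|b_j+\mu^\star(a_j)|\le k^{-2/d}$ for all $j$. Condition on the slopes, and let $k_z$ be the number of them in $z+[0,1)^d$, for $z\in\mathbb Z^d$.

Consider a cube with $k_z\ge1$. By (F2), the possible restrictions of $\mu^\star$ to it have, up to additive constants, a $k_z^{-2/d}$-net of size $e^{Ck_z}$. On $\mathcal T_k$, for some $f$ in this net, the $k_z$ numbers $b_j+f(a_j)$ lie in an interval of length $4k_z^{-2/d}$. For fixed $f$ this has probability at most $(Ck_z^{-2/d})^{k_z-1}$. By independence across cubes,
\[
\Lambda^{\otimes k}(\mathcal T_k\mid a_1,\dots,a_k)\le\prod_z(Ck_z^{-2/d})^{k_z}=(Ck^{-2/d})^k\exp\Big\{\frac2d\sum_zk_z\log\frac k{k_z}\Big\}.
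\]
Compare $(k_z/k)$ with the probability vector proportional to $e^{-|z|}$. Nonnegativity of relative entropy gives $\sum_zk_z\log(k/k_z)\le Ck+\sum_j|a_j|$. Integrating over the Gaussian slopes,
\begin{equation}\label{eq:norm}
\Lambda^{\otimes k}(\mathcal T_k)\le(Ck^{-2/d})^k .
\end{equation}

{\em Step 2: sets of useful slopes.} Fix $\varepsilon\le1$ and let $\mathcal A=\{|a|\le L+1\}$. For $x\in\bbR^d$ and $a\in\mathcal A$, let $\psi_x(a)$ be $\mu_0^\star(a)-a^\T x$ minus its minimum over $\mathcal A$, attained at $p_x$. Define a convex body and a norm by
\[
E_x=\{a\in\mathcal A:\psi_x(a)\le\varepsilon\},\qquad \|v\|_x=\varepsilon^{-1}\max_{a,a'\in E_x}(a-a')^\T v .
\]
For $x\in Q$ we have $\psi_x(a)=\mu_0^\star(a)-a^\T x+\mu_0(x)$, and $p_x$ can be taken to be a subgradient of norm at most $L$. Then $E_x$ contains a ball of radius $\varepsilon/\sqrt d$, so $c|v|\le\|v\|_x\le C|v|/\varepsilon$.

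Suppose $x,y\in\bbR^d$ and $\|y-x\|_x\le1/4$. Convexity of $\psi_x$ gives
\[
|(a-p_x)^\T(y-x)|\le\tfrac14\max\{\varepsilon,\psi_x(a)\},\qquad a\in\mathcal A .
\]
Also $\psi_y(a)=\psi_x(a)-(a-p_x)^\T(y-x)+\psi_y(p_x)$. Setting $a=p_y$ shows that $0\le\psi_y(p_x)\le\varepsilon/4$. It follows that
\begin{equation}\label{eq:compare}
\psi_y\le2\varepsilon\ \text{ on }E_x,\qquad\psi_x\le2\varepsilon\ \text{ on }E_y .
\end{equation}
Since $\{\psi_x\le2\varepsilon\}\subset p_x+2(E_x-p_x)$, and likewise for $y$, the norms $\|\cdot\|_x$ and $\|\cdot\|_y$ are within a factor two of each other.

Choose a maximal set of points $u_i\in Q$ for which the balls $\{y:\|y-u_i\|_{u_i}\le1/20\}$ are disjoint. This set is finite. For any $x\in Q$, the corresponding ball about $x$ meets the ball about some $u_i$. Comparing both norms with the norm at a common point gives $\|\cdot\|_{u_i}\le4\|\cdot\|_x$, and hence $\|x-u_i\|_{u_i}\le1/4$.

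The disjoint balls lie in a fixed bounded set. By John's theorem, the $i$th ball has volume at least $c\varepsilon^d/|E_{u_i}|$. Therefore
\begin{equation}\label{eq:sum}
\sum_i|E_{u_i}|^{-1}\le C\varepsilon^{-d}.
\end{equation}

{\em Step 3: the small ball probability.} Let $k=\lceil C_1\varepsilon^{-d/2}\rceil$ with $C_1\ge1$ large. Let $\nu$ be the law of a slope conditioned to lie in $\mathcal A$; its density is bounded below on $\mathcal A$. Consider a Poisson process of intensity $k\nu/8$. The events that it hits the sets $E_{u_i}$ are increasing. By Harris's inequality, the bound $1-e^{-t}\ge e^{-1/t}$ and \eqref{eq:sum}, it hits all of them with probability at least
\[
\prod_i\big(1-e^{-k\nu(E_{u_i})/8}\big)\ge e^{-C\varepsilon^{-d}/k}\ge e^{-k/2}.
\]
The process has more than $k$ points with probability at most $(e/8)^k\le e^{-k}$. So $k$ independent draws from $\nu$ hit every $E_{u_i}$ with probability at least $e^{-k/2}-e^{-k}\ge e^{-2k}$.

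Require that all $k$ slopes lie in $\mathcal A$, that they hit every $E_{u_i}$, and that every gap $b_j+\mu_0^\star(a_j)$ lies in $[-k^{-2/d},0]$. Under $\Lambda^{\otimes k}$, this event has probability at least $(ck^{-2/d})^k$. On it, $\mu\le\mu_0$, and therefore $\mathcal T_k$ holds. By \eqref{eq:compare}, each $x\in Q$ has a slope $a_j$ with $\psi_x(a_j)\le2\varepsilon$. Hence
\[
\mu(x)\ge\ell_j(x)=\mu_0(x)-\psi_x(a_j)+g(\ell_j)\ge\mu_0(x)-3\varepsilon .
\]
Divide by \eqref{eq:norm} and multiply by $\pi_k$. This gives $\Pi^\sharp(\|\mu-\mu_0\|_\infty\le3\varepsilon)\ge e^{-Ck}$, which proves the first assertion.

{\em Step 4: the risk.} In the present model, \cite[Theorem 3.5]{BPY} states the following. For $\alpha<1$, $t>0$ and a probability measure $\varrho\ll\Pi^\sharp$, with probability at least $1-e^{-t}$,
\[
\frac{\alpha(1-\alpha)n}{2\sigma^2}\int\|\mu-\mu_0\|_n^2\,d\Pi^\sharp_{n,\alpha}\le\alpha\int r_n\,d\varrho+\mathrm{KL}(\varrho,\Pi^\sharp)+t .
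\]
Let $\varrho$ be the prior conditioned on $\|\mu-\mu_0\|_\infty\le\varepsilon$. Integrating over $t$ bounds the expectation of the left side by $\alpha n\varepsilon^2/(2\sigma^2)+C\varepsilon^{-d/2}+1$. Take $\varepsilon=n^{-2/(d+4)}$. \qed

\end{document}
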